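# State-space solution to the minimum-entropy $\mathcal H_\infty$ problem for $N$ nested players: existence, uniqueness, and a convergent Riccati iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-entropy $\mathcal H_\infty$ problem is solved for continuous-time plants and controllers that are block-lower-triangular with any number $N$ of blocks. The plant is assumed regular: its diagonal subsystems are stabilizable and detectable, and its control and measurement channels have full-rank feedthrough and no imaginary zeros. Whenever a stabilizing triangular controller achieves norm less than $\gamma$, a system of $2N$ coupled Riccati equations has exactly one stabilizing solution that meets certain ordering and spectral radius conditions. This solution gives the unique optimal controller and its entropy. Solving the equations one at a time converges geometrically from every start that satisfies a prescribed $N+1$ of these conditions. Such a start can be built from any suboptimal controller. The results extend Lessard's two-player theorem and strengthen it even for two players.

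## 1 Introduction

Entropy selects one controller among all those that meet an $\mathcal H_\infty$ bound. For a stable transfer matrix $\mathcal F$ with $\|\mathcal F\|_\infty<\gamma$, it is

$$
\mathcal I_\gamma(\mathcal F):=-\frac{\gamma^2}{2\pi}\int_{-\infty}^{\infty}\log\det\bigl(I-\gamma^{-2}\mathcal F(\mathrm i\omega)^*\mathcal F(\mathrm i\omega)\bigr)\,d\omega. \tag{1}
$$

This paper concerns a chain of $N$ players, in which player $i$ chooses the input $u_i$ from the measurements $y_1,\dots,y_i$. The plant $\mathcal P$ maps $(w,u)$ to $(z,y)$, and its channel $u\to y$ is block-lower-triangular. A proper rational controller $u=\mathcal Ky$ produces a closed-loop map $\mathcal T:w\to z$.

**Min-entropy $N$-player problem (MENP).** Find $\mathcal K$ such that

- **(R1)** $\mathcal K$ stabilizes $\mathcal P$;
- **(R2)** $\|\mathcal T\|_\infty<\gamma$;
- **(R3)** $\mathcal I_\gamma(\mathcal T)$ is minimal subject to the other requirements;
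- **(R4)** $\mathcal K$ is block-lower-triangular.

A controller satisfying (R1), (R2) and (R4) is called *admissible*.

For $N=1$, the solution is the central controller of Doyle, Glover, Khargonekar and Francis [1, 2]. The $\mathcal H_2$ version was solved by Lessard and Lall [5] for $N=2$, and by Tanaka and Parrilo [11] for general $N$ under a nonsingularity assumption. Scherer [9] characterized the existence of admissible controllers for every $N$ by linear matrix inequalities (LMIs). That approach now covers multiple objectives and gain scheduling [7].

The closest work is by Lessard [4]. For $N=2$ and a plant without cross terms, he characterized solvability of MENP by coupled algebraic Riccati equations (AREs), gave the optimal controller, and outlined a proof. Three questions remain open there.

1. The necessity argument starts from an optimal controller. Does the existence of an admissible controller already make the AREs solvable?
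2. Is their solution unique?
3. The alternating iteration proposed in [4] converges in experiments. Can convergence be proved?

All three are answered here, for every $N$ and with cross terms allowed. The main obstacle is that entropy can stay bounded as $\|\mathcal T\|_\infty\to\gamma$. Convexity alone therefore does not keep a minimizing sequence away from the boundary. Lemma 11 supplies the required compactness.

Section 2 states the main result, Section 3 relates it to the LMI method, and Section 4 gives the iteration. Section 5 contains the proofs.

**Common sets and operators.** The spaces $\mathcal L_2$ and $\mathcal H_2$ are as in [12]. The spectral radius is $\rho$, the Euclidean norm is $|\cdot|$, and $\operatorname{He}M:=M+M^\top$.

**Structured matrices.** *Triangular* means block-lower-triangular with $N\times N$ blocks. The square matrices $E^j$, $E^{\le j}$, $E^{>j}$, and so on, project onto the indicated blocks. Their sizes follow from context.

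**Hamiltonians.** For $a=(x,p)$ and $a'=(x',p')$, let $\Omega(a',a):=p'^*x-x'^*p$. The real quadratic form $h=2p^\top Ax+x^\top Qx+p^\top Rp$ has Hamiltonian matrix

$$
H=\begin{bmatrix}A&R\\-Q&-A^\top\end{bmatrix},\qquad h(a',a)=\Omega(a',Ha).
$$

Forms and subspaces are complexified when needed. The matrix $H$ is *hyperbolic* if it has no imaginary eigenvalues. A subspace is *Lagrangian* if it equals its $\Omega$-orthogonal complement. Graphs of symmetric matrices are Lagrangian, as is the stable subspace of a hyperbolic $H$. Two elementary facts will be used.

- **(H1)** Let $a$ lie in a Lagrangian subspace $\mathcal M$. If $Ha\in\mathcal M$, then $h(a)=0$. The converse holds if $h$ is semidefinite on $\mathcal M$, by the Cauchy–Schwarz inequality.
- **(H2)** Suppose $Ha=\mathrm i\omega a$ and $a=a_1+a_2$, where each $a_k$ lies in some Lagrangian subspace. Then $h(a_1)=h(a_2)$. Indeed, the difference is $\operatorname{Re}[\mathrm i\omega\,\Omega(a_1-a_2,a)]$, and $\Omega(a_1-a_2,a)=2\operatorname{Re}\Omega(a_1,a_2)$ is real.

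## 2 Main result

Let the plant be

$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{2}
$$

where $x\in\mathbb R^n$ and $A,B_2,C_2$ are triangular. The following assumptions are in force throughout.

- **(A1)** Each triple of corresponding diagonal blocks of $(A,B_2,C_2)$ is stabilizable and detectable.
- **(A2)** $D_{12}^\top D_{12}=I$ and $D_{21}D_{21}^\top=I$.
- **(A3)** For all real $\omega$, the matrix $\begin{bmatrix}A-\mathrm i\omega I&B_2\\C_1&D_{12}\end{bmatrix}$ has full column rank and $\begin{bmatrix}A-\mathrm i\omega I&B_1\\C_2&D_{21}\end{bmatrix}$ has full row rank.

Assumption (A1) is the usual condition for triangular stabilization [5, 11]. If $D_{12}$ has full column rank and $D_{21}$ has full row rank, triangular changes of $u$ and $y$ achieve (A2).

A *configuration* is a tuple $(X_1,\dots,X_N;Y_1,\dots,Y_N)$ of positive semidefinite $n\times n$ matrices with $\rho(X_jY_j)<\gamma^2$ for all $j$. Given a configuration, define

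$$
\begin{gathered}
K_j:=-E^{\ge j}(B_2^\top X_j+D_{12}^\top C_1),\qquad L_j:=-(Y_jC_2^\top+B_1D_{21}^\top)E^{\le j},\\
Z_j:=(I-\gamma^{-2}Y_jX_j)^{-1}.
\end{gathered} \tag{3}
$$

Set $X_0,F_0,U_1$ and $Y_{N+1},G_{N+1},V_N$ equal to zero, and let

$$
\begin{aligned}
F_j&:=Z_j(L_j-\gamma^{-2}Y_jU_j), & G_j&:=(K_j-\gamma^{-2}V_jX_j)Z_j,\\
U_{j+1}&:=U_j+(X_{j+1}-X_j)F_j, & V_{j-1}&:=V_j+G_j(Y_{j-1}-Y_j),\\
W_j&:=\gamma^{-2}(X_jB_1+U_jD_{21})^\top, & \tilde W_j&:=\gamma^{-2}(C_1Y_j+D_{12}V_j)^\top.
\end{aligned} \tag{4}
$$

By induction, $U_j=U_jE^{<j}$ and $F_j=F_jE^{\le j}$. The Riccati conditions are as follows.

**(X$_j$)** $X_j\ge X_{j-1}$, the matrix $A_j^X:=A+B_2K_j+F_{j-1}C_2+(B_1+F_{j-1}D_{21})W_j$ is Hurwitz, and

$$
\operatorname{He}(X_jA+U_jC_2)+\gamma^2W_j^\top W_j+C_1^\top C_1-K_j^\top K_j=0.
$$

**(Y$_j$)** $Y_j\ge Y_{j+1}$, the matrix $A_j^Y:=A+L_jC_2+B_2G_{j+1}+\tilde W_j(C_1+D_{12}G_{j+1})$ is Hurwitz, and

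$$
\operatorname{He}(AY_j+B_2V_j)+\gamma^2\tilde W_j\tilde W_j^\top+B_1B_1^\top-L_jL_j^\top=0.
$$

Given the pairs $(X_i,Y_i)$ with $i<j$, condition (X$_j$) asks for the stabilizing solution of an ordinary $n\times n$ ARE. The same holds for (Y$_j$), given the pairs with $i>j$. The equations in (X$_1$) and (Y$_N$) are those of the centralized problem. In this notation, the earlier theorem reads as follows.

**Theorem 1 (Lessard [4]).** *Let $N=2$, $D_{12}^\top C_1=0$ and $B_1D_{21}^\top=0$, with $(A,B_1)$ stabilizable and $(C_1,A)$ detectable. Then MENP has a solution if and only if some configuration satisfies (X$_1$), (X$_2$), (Y$_1$) and (Y$_2$).*

The matrices $X,\hat X,\hat Y,Y$ of [4] are $X_1,X_2,Y_1,Y_2$. Subtracting the equation in (X$_1$) from that in (X$_2$) gives the ARE of the Hamiltonian $J_X$ in [4], and dually for $J_Y$. Theorem 1 is not used in the proofs below.

To every configuration, attach the controller with states $e_1,\dots,e_N\in\mathbb R^n$ given by

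$$
\sum_{i\le l}M_{li}\dot e_i=\sum_{i\le l}\Lambda_{li}e_i-L_ly\quad(l=1,\dots,N),\qquad u=\sum_{i=1}^NK_ie_i, \tag{5}
$$

where $M_{li}:=I-\gamma^{-2}Y_lX_i$ and

$$
\Lambda_{li}:=A+B_2K_i+L_lC_2+\gamma^{-2}\bigl[(B_1+L_lD_{21})B_1^\top X_i+Y_lC_1^\top(C_1+D_{12}K_i)+Y_lA^\top X_i\bigr].
$$

Write (5) as $M\dot e=\Lambda e-Ly$, $u=Ke$. All four matrices are triangular and $M$ is invertible, so (R4) holds.

**Theorem 2.** *Suppose the plant (2) satisfies (A1)–(A3). For every $N\ge1$ and $\gamma>0$, the following are equivalent.*

- *(a) An admissible controller exists.*
- *(b) MENP has a solution.*
- *(c) Some configuration satisfies (X$_j$) and (Y$_j$) for $j=1,\dots,N$.*

*In that case, the configuration in (c) is unique, and it satisfies $\rho(X_{j+1}Y_j)<\gamma^2$ for $1\le j<N$. The transfer matrix of its controller (5) is the only solution of MENP. With $\tilde B_j:=B_1+F_{j-1}D_{21}$, the minimum entropy is*

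$$
\sum_{j=1}^N\operatorname{tr}\bigl(\tilde B_j^\top(X_j-X_{j-1})\tilde B_j\bigr)+\operatorname{tr}\bigl(K_NZ_NY_NK_N^\top\bigr). \tag{6}
$$

**Coordinates.** For $N=1$, equation (5) is a descriptor form of the central controller, of the kind introduced in [8]. For general $N$, block $(l,i)$ is the same formula evaluated at $(X_i,K_i)$ and $(Y_l,L_l)$.

**Structure.** Put $\xi^l:=\sum_{i\le l}e_i$, $\hat u^l:=\sum_{i\le l}K_ie_i$ and $\hat w^l:=\sum_{i\le l}W_ie_i$. The optimal controller is a chain of observers,

$$
\dot\xi^l=A\xi^l+B_1\hat w^l+B_2\hat u^l-F_l\,(y-C_2\xi^l-D_{21}\hat w^l), \tag{7}
$$

with $u=\hat u^N$. Observer $l$ uses only $y_1,\dots,y_l$.

**Two players.** For $N=2$, Theorem 2 gives $\rho(\hat X\hat Y)<\gamma^2$. This one inequality implies all three spectral radius conditions of [4].

**Scaling.** Replacing $(B_1,C_2,\mathcal K,Y_j)$ by $(B_1/\gamma,\gamma C_2,\mathcal K/\gamma,Y_j/\gamma^2)$ reduces the problem to $\gamma=1$. It leaves $X_j$ unchanged and divides the entropy by $\gamma^2$. Sections 3 and 5 use this normalization.

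## 3 Comparison with the LMI method

Consider matrices $Y_0^\circ\ge Y_1^\circ\ge\dots\ge Y_N^\circ>0$ such that, for $j=0,\dots,N$, the matrix $Y=Y_j^\circ$ satisfies

$$
\begin{aligned}
\operatorname{He}(AY)+B_1B_1^\top+YC_1^\top C_1Y&-(B_2+YC_1^\top D_{12})E^{>j}(B_2+YC_1^\top D_{12})^\top\\
&-(YC_2^\top+B_1D_{21}^\top)E^{\le j}(YC_2^\top+B_1D_{21}^\top)^\top<0.
\end{aligned} \tag{8}
$$

Call such a family a *strict chain*. This is the Riccati-inequality form of Scherer's conditions, displayed for two players in [9, Section 3]. Scherer explains why the intermediate inequalities cannot simply be replaced by equations. Lessard [4] asks for a passage between the LMIs and the coupled AREs.

The link is the following notion. A configuration is *centered at $j$* if it satisfies the $N+1$ conditions (X$_1$), …, (X$_j$) and (Y$_j$), …, (Y$_N$).

**Proposition 3.** *Assume (A1)–(A3). Any admissible controller yields a strict chain. Any strict chain yields a configuration centered at $N$, by solving $N+1$ AREs of size $n$. The controller (5) of any centered configuration is admissible.*

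The first assertion is essentially Scherer's. The iteration of the next section carries a centered configuration to the solution of all $2N$ equations.

## 4 Iterative solution

**Sweep iteration.** Let $N\ge2$, and start from a centered configuration. Move the center one position at a time, reversing direction only at $1$ and $N$.

- To move from $j$ to $j+1$, replace $X_{j+1}$ by the solution of (X$_{j+1}$).
- To move from $j$ to $j-1$, replace $Y_{j-1}$ by the solution of (Y$_{j-1}$).

Each step solves one ARE of size $n$. The back-and-forth order resembles alternating schemes for tensor trains [3].

**Theorem 4.** *Assume (A1)–(A3) and $N\ge2$. From any centered configuration, every step of the sweep is uniquely defined and produces a centered configuration. The associated controllers are admissible, and their entropies do not increase. After $t$ steps, the distance to the configuration of Theorem 2(c) is at most $Cq^t$. Here $C$ and $q<1$ depend on the plant, on $\gamma$, and on the start.*

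For $N=2$, the sweep is the scheme ITS of [4]. Suppose the centralized conditions hold, and ITS starts from $\hat Y_0\ge0$ with $\rho(X\hat Y_0)<\gamma^2$. If its first ARE returns $\hat X_1\ge X$ with $\rho(\hat X_1Y)<\gamma^2$, then ITS never breaks down and converges geometrically. No bound on $q$ that is uniform in $n$ or $\gamma$ is claimed.

**Warm start.** Let $\gamma_{\rm opt}$ be the infimum of $\|\mathcal T\|_\infty$ over stabilizing triangular controllers. For $\gamma>\gamma_{\rm opt}$, let $\mathcal T_\gamma$ be the optimal closed-loop map of MENP.

**Corollary 5.** *Assume (A1)–(A3). Let $\gamma_0>\gamma_{\rm opt}$ and $\gamma_{k+1}:=\frac12(\gamma_k+\|\mathcal T_{\gamma_k}\|_\infty)$. Then the optimal controller at level $\gamma_k$ is admissible at level $\gamma_{k+1}$, and $\gamma_k$ decreases to $\gamma_{\rm opt}$.*

By Proposition 3, each level therefore supplies a start for the next.

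## 5 Proofs

Take $\gamma=1$.

**Duality.** Transposing the plant and reversing the order of the players preserves (A1)–(A3). It exchanges $(X_j,K_j,F_j,U_j)$ with $(Y_j,L_j^\top,G_j^\top,V_j^\top)$ and (X$_j$) with (Y$_j$). It also transposes the controller (5) and the closed-loop map. Each statement below thus has a dual.

**Parameterization.** By (A1), there are block-diagonal $K_d,L_d$ such that $A+B_2K_d$ and $A+L_dC_2$ are Hurwitz. The stabilizing controllers are exactly

$$
\dot{\hat x}=A\hat x+B_2u-L_d(y-C_2\hat x),\qquad u=K_d\hat x+\mathcal Q(y-C_2\hat x), \tag{9}
$$

with $\mathcal Q$ stable, proper and rational [12]. The coefficients in (9) are triangular, so $\mathcal K$ is triangular if and only if $\mathcal Q$ is [5, 6]. Passing to a leading or trailing principal block respects products and inverses of triangular matrices. Hence each such block of $\mathcal K$ determines the same block of $\mathcal Q$.

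The closed-loop map is $\mathcal T=\mathcal T_1+\mathcal T_2\mathcal Q\mathcal T_3$, where $\mathcal T_1\in\mathcal H_2$ and

$$
\begin{aligned}
\mathcal T_2&=D_{12}+(C_1+D_{12}K_d)(sI-A-B_2K_d)^{-1}B_2,\\
\mathcal T_3&=D_{21}+C_2(sI-A-L_dC_2)^{-1}(B_1+L_dD_{21}).
\end{aligned}
$$

By (A2) and (A3), $\mathcal T_2^*\mathcal T_2$ and $\mathcal T_3\mathcal T_3^*$ are uniformly positive definite on the imaginary axis. The entropy $\mathcal I(\mathcal Q)$ of an admissible controller is finite exactly when $\mathcal Q\in\mathcal H_2$.

Let $\nabla(\mathcal Q)$ be the orthogonal projection of $\mathcal T_2^*\mathcal T(I-\mathcal T^*\mathcal T)^{-1}\mathcal T_3^*$ onto the triangular elements of $\mathcal H_2$. In the expansion $-\log\det(I-T^*T)=\sum_{k\ge1}\operatorname{tr}[(T^*T)^k]/k$, every term is convex, and the first is the squared Frobenius norm. So there is $c>0$ such that all admissible $\mathcal Q,\mathcal Q'\in\mathcal H_2$ satisfy

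$$
\mathcal I(\mathcal Q')\ge\mathcal I(\mathcal Q)+2\langle\nabla(\mathcal Q),\mathcal Q'-\mathcal Q\rangle+c\|\mathcal Q'-\mathcal Q\|_2^2. \tag{10}
$$

The equation $\nabla(\mathcal Q)=0$ is the optimality condition of [4]. As in [5, 11], the triangle is covered by the rectangles $\Pi_j\mathcal Q:=E^{\ge j}\mathcal QE^{\le j}$.

### Proof of sufficiency

**Lemma 6.** *If a configuration is centered at $j$, then its controller is admissible, $\Pi_j\nabla(\mathcal Q)=0$, and*

$$
\mathcal I(\mathcal Q)=\sum_{i\le j}\operatorname{tr}A_i^X+\sum_{i\ge j}\operatorname{tr}A_i^Y-\operatorname{tr}A-\sum_{i=1}^N\operatorname{tr}(Z_i\Lambda_{ii}). \tag{11}
$$

*Proof.* **Step 1: observer form.** For $i\le j$, put $\hat A_i:=A+B_1W_i+B_2K_i$ and $\Gamma_i:=C_2+D_{21}W_i$. The equation in (X$_i$) can be written as

$$
X_i\hat A_i+U_i\Gamma_i=-A^\top X_i-C_2^\top U_i^\top-C_1^\top(C_1+D_{12}K_i).
$$

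For $k\ge i$, the support of $U_i$ gives $(B_1D_{21}^\top+L_k+Y_kC_2^\top)U_i^\top=0$. Therefore

$$
\Lambda_{ki}=M_{ki}\hat A_i+(L_k-Y_kU_i)\Gamma_i\qquad(i\le j,\ k\ge i). \tag{12}
$$

Let $\iota^l:=y-\sum_{i\le l}\Gamma_ie_i$. Suppose (7) holds for $l\le j$, that is, $\dot\xi^l=\sum_{i\le l}\hat A_ie_i-F_l\iota^l$. Differentiating $\sum_{i\le l}X_ie_i=X_l\xi^l-\sum_{i<l}(X_{i+1}-X_i)\xi^i$ and using (4) gives

$$
\sum_{i\le l}X_i\dot e_i=\sum_{i\le l}(X_i\hat A_i+U_i\Gamma_i)e_i-(X_lF_l-U_l)\iota^l.
$$

By (12), for $l\le j$ and $k\ge l$,

$$
\sum_{i\le l}M_{ki}\dot e_i=\sum_{i\le l}\Lambda_{ki}e_i-L_ky+(L_k-Y_kU_l-M_{kl}F_l)\iota^l. \tag{13}
$$

The last term vanishes for $k=l$. Since each $M_{ll}$ is invertible, the first $j$ rows of (5) are equivalent to (7) for $l\le j$.

**Step 2: invariant subspaces.** Let $(\bar A,\bar B,\bar C)$ realize the closed loop with state $\chi=(x,e)$. Completing squares in (X$_i$) shows that, for all $r,w$ and all $u=E^{\ge i}u$,

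$$
\begin{aligned}
&2r^\top X_i(Ar+B_1w+B_2u)+2r^\top U_i(C_2r+D_{21}w)+|C_1r+D_{12}u|^2-|w|^2\\
&\qquad=|u-K_ir|^2-|w-W_ir|^2.
\end{aligned} \tag{14}
$$

For $i\le j$, put $r^i:=x-\xi^i$, $u^i:=u-\hat u^i$ and $w^i:=w-\hat w^i$, with $r^0:=x$. In closed loop, $u^i=E^{>i}u^i$ and

$$
\dot r^i=Ar^i+B_1w^i+B_2u^i+F_i(C_2r^i+D_{21}w^i).
$$

Guided by the two-player closed-loop solution in [4], define

$$
\Psi(\chi)=\chi^\top\bar P\chi:=\sum_{i=0}^{j-1}(r^i)^\top(X_{i+1}-X_i)r^i\ge0.
$$

Apply (14) with index $1$ at $(x,w,u)$. For each $1\le i<j$, add the difference of (14) with indices $i+1$ and $i$, evaluated at $(r^i,w^i,u^i)$. Since $u^i-K_{i+1}r^i=u^{i+1}-K_{i+1}r^{i+1}$, and similarly for $w$, the sum telescopes to

$$
\dot\Psi+|z|^2-|w|^2=|u^j-K_jr^j|^2-|w^j-W_jr^j|^2. \tag{15}
$$

Let $\mathcal S:=\{\chi:x=\xi^j,\ e_i=0\text{ for }i>j\}$. On $\mathcal S$ we have $r^j=0$ and $u^j=0$. Comparing coefficients in (15) therefore gives, for $\chi\in\mathcal S$,

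$$
\bar B^\top\bar P\chi=\hat w^j,\qquad\bigl(\operatorname{He}(\bar P\bar A)+\bar C^\top\bar C+\bar P\bar B\bar B^\top\bar P\bigr)\chi=0.
$$

At a point of $\mathcal S$ with $w=\hat w^j$, both $\iota^j$ and $\dot r^j$ vanish. Equation (13) with $l=j$ then gives $\dot e_i=0$ for $i>j$. So $\mathcal S$ is invariant under $\bar A+\bar B\bar B^\top\bar P$. On $\mathcal S$, equation (7) reads $\dot e_l=A_l^Xe_l$ plus terms in $e_{l+1},\dots,e_j$.

It follows that $\mathcal S_-:=\{(\chi,\bar P\chi):\chi\in\mathcal S\}$ is invariant under

$$
\bar H:=\begin{bmatrix}\bar A&\bar B\bar B^\top\\-\bar C^\top\bar C&-\bar A^\top\end{bmatrix}.
$$

It has dimension $jn$ and carries the eigenvalues of $A_1^X,\dots,A_j^X$.

Write the costate as $\pi=(p,-M^\top f)$. The flow of $\bar H$ consists of (2), (5) and

$$
\begin{gathered}
-\dot p=A^\top p+C_1^\top z+C_2^\top\eta,\qquad-M^\top\dot f=\Lambda^\top f-K^\top g,\\
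\eta=L^\top f,\qquad w=B_1^\top p+D_{21}^\top\eta,\qquad g=B_2^\top p+D_{12}^\top z.
\end{gathered} \tag{16}
$$

The function $\Psi$ does not involve $e_j,\dots,e_N$, and $M^\top$ is block-upper-triangular. Thus on $\mathcal S_-$,

$$
\begin{gathered}
e_i=0\ (i>j),\qquad f_i=0\ (i\ge j),\qquad x=\sum_ie_i,\qquad p=\sum_iX_ie_i,\\
E^{\ge j}\eta=0,\qquad E^{\ge j}g=0.
\end{gathered} \tag{17}
$$

Equations (16) are the dual closed loop in reversed time. Duality therefore gives an invariant subspace $\mathcal S_+$ of dimension $(N-j+1)n$, carrying the eigenvalues of $-A_j^Y,\dots,-A_N^Y$. On $\mathcal S_+$, the vector $\pi$ determines $\chi$, and

$$
f_i=0\ (i<j),\qquad e_i=0\ (i\le j),\qquad p=\sum_if_i,\qquad x=\sum_iY_if_i.
$$

**Step 3: admissibility.** Take $(\chi,\pi)\in\mathcal S_-$ and $(\chi',\pi')\in\mathcal S_+$. Then $\pi^\top\chi'=p^\top x'$, and

$$
\pi'^\top\chi=\sum_{i\le j\le l}f_l'^\top(I-M_{li})e_i=x'^\top p.
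$$

Each of $\mathcal S_\pm$ lies in the graph of a symmetric matrix. Hence $\mathcal M:=\mathcal S_-\oplus\mathcal S_+$ is an invariant Lagrangian subspace. The spectrum of $\bar H$ consists of its eigenvalues on $\mathcal M$ and their negatives, so $\bar H$ is hyperbolic.

The inequality $\Psi(x+x',e)\ge0$ reads

$$
\pi^\top\chi+2p^\top x'+x'^\top X_jx'\ge0.
$$

Its dual, with shift $-X_jx'$, reads

$$
\pi'^\top\chi'-2x'^\top X_jx'+x'^\top X_jY_jX_jx'\ge0.
$$

Adding these gives $(\pi+\pi')^\top(\chi+\chi')\ge x'^\top(X_j-X_jY_jX_j)x'\ge0$. So the pairing of costate and state is positive semidefinite on $\mathcal M$.

Let $\mathcal V:=\{\pi:(0,\pi)\in\mathcal M\}$. By (H1), $\bar B^\top$ vanishes on $\mathcal V$, so $\mathcal V$ is $\bar A^\top$-invariant. The subspace $\mathcal S_-$ contains no nonzero vector $(0,\pi)$, so $\bar A^\top$ is Hurwitz on $\mathcal V$.

Suppose $\bar A\chi=\lambda\chi$ with $\chi\ne0$ and $\operatorname{Re}\lambda\ge0$. Then $\chi\perp\mathcal V$. Because $\mathcal M$ is Lagrangian, some $(\chi,\pi)$ lies in $\mathcal M$. By (H1),

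$$
2\operatorname{Re}\lambda\;\pi^*\chi+|\bar C\chi|^2+|\bar B^\top\pi|^2=0.
$$

Hence $\bar C\chi=0$, and $(\chi,0)$ is an eigenvector of $\bar H$. This forces $\operatorname{Re}\lambda>0$ and $\pi^*\chi=0$. By semidefiniteness, $\chi$ is orthogonal to every costate occurring in $\mathcal M$. Thus $(\chi,0)$ lies in $\mathcal M$, and therefore in $\mathcal S_+$. This gives $\chi=0$, a contradiction.

So $\bar A$ is Hurwitz. Since $\bar H$ is hyperbolic, $\|\mathcal T\|_\infty<1$ by the Hamiltonian test for the norm [12].

**Step 4: stationarity.** Consider a trajectory of $\bar H$ in $\mathcal S_-$ for $t\ge0$. Let $b=E^{\ge j}b\in\mathcal L_2[0,\infty)$. Drive a second copy of the plant from rest, with no disturbance and input $\delta u=K_d\,\delta x+b$. Its regulated output is $\delta z=\mathcal T_2b$. Triangularity gives $E^{<j}\delta u=0$ and $E^{<j}\delta y=0$. By (16) and (17),

$$
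\tfrac{d}{dt}(p^\top\delta x)=-z^\top\delta z+g^\top\delta u-\eta^\top\delta y=-z^\top\delta z.
$$

Integration yields

$$
z\perp\mathcal T_2E^{\ge j}\mathcal L_2[0,\infty). \tag{18}
$$

Dually, the signal $w'$ of any trajectory $a'$ in $\mathcal S_+$, for $t\le0$, is orthogonal to every $w_0\in\mathcal T_3^*E^{\le j}\mathcal L_2(-\infty,0]$.

Fix such a $w_0$. On the whole time axis, put $w=(I-\mathcal T^*\mathcal T)^{-1}w_0$ and $z=\mathcal Tw$. The states of $\mathcal T$ and $\mathcal T^*$ form a solution $a=(\chi,\pi)$ of $\dot a=\bar Ha+(\bar Bw_0,0)$ that vanishes at $\pm\infty$. For every $a'$ as above,

$$
\Omega(a'(0),a(0))=\int_{-\infty}^0w'^\top w_0\,dt=0.
$$

Also, $a(0)$ lies in the stable subspace of $\bar H$, so it is $\Omega$-orthogonal to $\mathcal S_-$. Hence $a(0)\in\mathcal M$. Being stable, it lies in $\mathcal S_-$, and (18) applies.

Thus the Hankel operator of $\Pi_j[\mathcal T_2^*\mathcal T(I-\mathcal T^*\mathcal T)^{-1}\mathcal T_3^*]$ vanishes. This function is rational and strictly proper, so $\Pi_j\nabla(\mathcal Q)=0$.

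**Step 5: entropy.** By [2], the entropy is $\operatorname{tr}(\bar B^\top\bar X\bar B)$, where $\bar X$ is the stabilizing solution of the ARE of $\bar H$. This equals the sum of the stable eigenvalues of $\bar H$ minus $\operatorname{tr}\bar A$, which is (11). ∎

The next lemma recovers the central pair of a configuration from its controller.

**Lemma 7.** *On any compact set of configurations centered at $j$, there is a constant $C$ such that*

$$
\|X_j-X_j'\|+\|Y_j-Y_j'\|\le C\|\mathcal Q-\mathcal Q'\|_2.
$$

*Proof.* Fix a unit vector $x_0$. Let $\mathcal O_{\mathcal Q}x_0$ be the free closed-loop response of $z$ from $x(0)=x_0$, with the controller at rest. By (9),

$$
\mathcal O_{\mathcal Q}=\mathcal O_0+\mathcal T_2\mathcal QC_2(sI-A-L_dC_2)^{-1}.
$$

For $w\in\mathcal L_2[0,\infty)$ and $b\in E^{\ge j}\mathcal L_2[0,\infty)$, define

$$
J_{\mathcal Q}(w,b):=\|\mathcal O_{\mathcal Q}x_0+\mathcal Tw+\mathcal T_2b\|_2^2-\|w\|_2^2.
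$$

This is concave in $w$ and convex in $b$.

Take the trajectory in $\mathcal S_-$ that starts from $x=e_j=x_0$, with all other $e_i$ zero. Split its initial state into the parts $x=x_0$ and $e_j=x_0$. By triangularity, the free response of the second part has $E^{<j}x=0$ and $E^{<j}u=0$. Its output is therefore $\mathcal T_2b$, where $b=u-K_dx=E^{\ge j}b$. So the whole trajectory has $z=\mathcal O_{\mathcal Q}x_0+\mathcal Tw+\mathcal T_2b$.

For $t\ge0$ we have $w=\mathcal T^*z$, and (18) holds. Hence $(w,b)$ is a saddle point of $J_{\mathcal Q}$. By (15), its value is $x_0^\top X_jx_0$.

Let $(w',b')$ be the corresponding saddle point for the second configuration. Then

$$
x_0^\top(X_j-X_j')x_0\le J_{\mathcal Q}(w,b')-J_{\mathcal Q'}(w,b').
$$

On the compact set, all these signals decay exponentially with uniform constants. In particular, the Fourier transform of $w$ is uniformly bounded. The right side is thus at most $C\|\mathcal Q-\mathcal Q'\|_2$. Exchange the two configurations for the reverse bound, and use duality for $Y_j$. ∎

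Now assume (c). The configuration is centered at every $j$, so Lemma 6 gives admissibility and $\nabla(\mathcal Q)=0$. By (10), its controller is the only solution of MENP. Two configurations satisfying (c) therefore have the same $\mathcal Q$, and they coincide by Lemma 7.

To obtain (6), use (11) with $j=N$. By (12), $Z_i\Lambda_{ii}=\hat A_i+F_i\Gamma_i$. With the conventions $Z_0\Lambda_{00}:=A$ and $K_0:=0$,

$$
A_i^X-Z_{i-1}\Lambda_{i-1,i-1}=\tilde B_i\tilde B_i^\top(X_i-X_{i-1})+B_2(K_i-K_{i-1}).
$$

The dual of (12) gives $A_N^Y-\Lambda_{NN}Z_N=-(B_2+Y_NC_1^\top D_{12})K_NZ_N$. Add the traces of these identities. Since $Z_N-I=Z_NY_NX_N$, the terms containing $K_N$ combine to

$$
-\operatorname{tr}\bigl(K_NZ_NY_N(X_NB_2+C_1^\top D_{12})\bigr)=\operatorname{tr}(K_NZ_NY_NK_N^\top).
$$

This proves (6). The implication (b)⇒(a) is immediate.

### Proof of necessity

The implication (a)⇒(c) is proved by running the sweep. The AREs are first recast geometrically. On $\mathbb R^{2n}$, put $\mu:=B_2^\top p+D_{12}^\top C_1x$ and $\nu:=C_2x+D_{21}B_1^\top p$. For $0\le j\le N$, define

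$$
h_j:=2p^\top Ax+|C_1x|^2+|B_1^\top p|^2-|E^{>j}\mu|^2-|E^{\le j}\nu|^2, \tag{19}
$$

with Hamiltonian matrix $H_j$. Then $h_j-h_{j-1}=|E^j\mu|^2-|E^j\nu|^2$.

Let $\mathcal X_j:=\{(x,X_jx)\}$ and $\mathcal Y_j:=\{(Y_jp,p)\}$, and define $\mathcal Y_j^\circ$ similarly. Inequality (8) says that $h_j$ is negative definite on $\mathcal Y_j^\circ$. Set $\varphi_0:=0$ and

$$
\varphi_j:=E^{\le j}\nu+U_j^\top x+F_j^\top(p-X_jx),\qquad\hat h_j:=h_j+|\varphi_j|^2.
$$

The Hamiltonian matrix $\hat H_j$ of $\hat h_j$ depends only on the pairs with index at most $j$. Substituting (3) and (4) gives the following properties.

- **(P1)** $\varphi_j$ vanishes on $\mathcal Y_j$.
- **(P2)** On $\mathcal X_{j+1}$, we have $\varphi_j=E^{\le j}\nu+U_{j+1}^\top x$. The equation in (X$_{j+1}$) says that $\hat h_j$ vanishes on $\mathcal X_{j+1}$. In that case, $\hat H_j$ acts there as $A_{j+1}^X$.
- **(P3)** If (X$_j$) holds, then on $\mathcal X_j$,

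$$
h_{j-1}=-|\varphi_{j-1}|^2,\qquad|\varphi_j|^2=-h_{j-1}+|E^j\nu|^2,\qquad\hat h_j=|E^j\mu|^2.
$$

Under (X$_j$), fact (H1) shows that $\varphi_{j-1}$ annihilates every eigenvector of $H_{j-1}$ in $\mathcal X_j$. Its eigenvalue is then an eigenvalue of $A_j^X$. The dual statement is:

- **(P4)** If (Y$_j$) holds, then $h_j\le0$ on $\mathcal Y_j$, and $\mathcal Y_j$ contains no eigenvector of $H_j$ with $\operatorname{Re}\lambda\le0$.

**Lemma 8.** *If an admissible controller exists, then a strict chain exists.*

*Proof.* This is the Schur complement argument of [9]. Realize each block row of $\mathcal Q$ separately and stably. Then (9) gives a triangular, internally stabilizing realization of the controller, with state $x_K$. By the strict bounded real lemma [12], there is $\bar X>0$ such that $\chi=(x,x_K)$ satisfies

$$
2\chi^\top\bar X\dot\chi+|z|^2-|w|^2<0\qquad\text{for all }(\chi,w)\ne0.
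$$

Let $x^\top\Sigma_jx$ be the minimum of $\chi^\top\bar X\chi$ over all $x_K$ with $E^{\le j}x_K=0$. Then $0<\Sigma_0\le\dots\le\Sigma_N$. At the minimizer, $\bar X\chi=(p,\pi_K)$ with $p=\Sigma_jx$ and $E^{>j}\pi_K=0$.

Choose $w=B_1^\top p-D_{21}^\top E^{\le j}\nu$. Then $E^{\le j}y=0$, so $E^{\le j}\dot x_K=0$ and $E^{\le j}u=0$. For $x\ne0$, the inequality becomes $h_j(x,p)+|u+E^{>j}\mu|^2<0$. Take $Y_j^\circ:=\Sigma_j^{-1}$. ∎

**Lemma 9.** *Suppose a strict chain exists. Then every $H_j$ is hyperbolic. Suppose also that $h_j\le0$ on a Lagrangian subspace $\mathcal Y$, and that a linear map $\varphi$ vanishes on $\mathcal Y$. Then the Hamiltonian matrix $\hat H$ of $\hat h=h_j+|\varphi|^2$ is hyperbolic.*

*Proof.* Put $u=-E^{>j}\mu$, $\eta=-E^{\le j}\nu$, $z=C_1x+D_{12}u$ and $w=B_1^\top p+D_{21}^\top\eta$. Then

$$
H_j(x,p)=(Ax+B_1w+B_2u,\ -A^\top p-C_1^\top z-C_2^\top\eta).
$$

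On the Lagrangian subspace $\mathcal N:=\{E^{\le j}x=0,\ E^{>j}p=0\}$, triangularity gives $h_j=|z|^2+|w|^2\ge0$. So $\mathcal N$ and $\mathcal Y_j^\circ$ are complementary. By (H2), an eigenvector of $H_j$ with imaginary eigenvalue lies in $\mathcal N$ and has $z=0$ and $w=0$. This contradicts (A3).

Next, suppose $\hat Ha=\mathrm i\omega a$. The form $\hat h$ is nonnegative on $\mathcal N$ and nonpositive on $\mathcal Y$. By (H1), $\mathcal N\cap\mathcal Y$ is $\hat H$-invariant. There $\hat H=H_j$, so $\hat H-\mathrm i\omega I$ maps this intersection onto itself.

The vector $a$ is $\Omega$-orthogonal to the range of $\hat H-\mathrm i\omega I$, and hence to $\mathcal N\cap\mathcal Y$. So $a=a_1+a_2$ with $a_1\in\mathcal N$ and $a_2\in\mathcal Y$. By (H2), $\hat h(a_1)=0$, which gives $\varphi(a_1)=0$. Thus $\varphi(a)=0$ and $H_ja=\mathrm i\omega a$, so $a=0$. ∎

**Lemma 10.** *Suppose a strict chain exists, and let $0\le j<N$. For $1\le i\le j$, let $X_i,Y_i\ge0$ satisfy $\rho(X_iY_i)<1$ and (X$_i$). Let $Y_j\ge0$ satisfy both conclusions of (P4). Then exactly one $X_{j+1}$ satisfies (X$_{j+1}$), and $\rho(X_{j+1}Y_j)<1$.*

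*Proof.* The coordinates $(\tilde x,p)=(x-Y_jp,p)$ preserve $\Omega$. By (P1) and (P4),

$$
\hat h_j=2p^\top A_0\tilde x+\tilde x^\top Q_0\tilde x-p^\top R_0p\qquad\text{with }R_0\ge0.
$$

The pair $(A_0,R_0)$ is stabilizable. Otherwise, some $p\ne0$ has $R_0p=0$ and $A_0^\top p=\lambda p$ with $\operatorname{Re}\lambda\ge0$. Then $\mathcal Y_j$ contains an eigenvector of $H_j$ with eigenvalue $-\lambda$, contrary to (P4).

By Lemma 9, $\hat H_j$ is hyperbolic. A hyperbolic Hamiltonian with $R_0$ semidefinite and $(A_0,R_0)$ stabilizable has a stabilizing Riccati solution [12, Chapter 13]. Call it $\Theta$, so that the stable subspace is $p=\Theta\tilde x$.

The subspace $\mathcal X_j$ is $p=\Theta_0\tilde x$, where $\Theta_0=X_j(I-Y_jX_j)^{-1}\ge0$. On it $\hat h_j\ge0$, by (P3) if $j\ge1$ and by (A2) if $j=0$. Subtracting the two Riccati expressions gives

$$
\operatorname{He}\bigl[(\Theta-\Theta_0)(A_0-R_0\Theta)\bigr]\le0,
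$$

so $\Theta\ge\Theta_0$.

In the original coordinates, the stable subspace is the graph of $X_{j+1}:=\Theta(I+Y_j\Theta)^{-1}$, and $\rho(X_{j+1}Y_j)<1$. This expression is monotone in $\Theta\ge0$, because its quadratic form is

$$
\min_v\ \bigl[(x-Y_j^{1/2}v)^\top\Theta(x-Y_j^{1/2}v)+|v|^2\bigr].
$$

It maps $\Theta_0$ to $X_j$, so $X_{j+1}\ge X_j$. Property (P2) gives the rest of (X$_{j+1}$), and uniqueness. ∎

*Proof of Proposition 3.* The first and last assertions are Lemmas 8 and 6. Given a strict chain, put $Y_j=Y_j^\circ$. By (H1), $\mathcal Y_j^\circ$ contains no eigenvector of $H_j$. Lemma 10 then produces $X_1,\dots,X_N$ in turn, with $\rho(X_jY_j^\circ)\le\rho(X_jY_{j-1}^\circ)<1$.

Now apply the dual of the case $j=0$ to the matrix $(Y_N^\circ)^{-1}$. It gives a solution $Y_N$ of (Y$_N$) with $Y_N<Y_N^\circ$. Replacing $Y_N^\circ$ by $Y_N$ yields a configuration centered at $N$. ∎

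The next lemma prevents the iterates from degenerating. The plant is allowed to vary for use in Corollary 5.

**Lemma 11.** *Consider a convergent sequence of plants. Suppose they and their limit satisfy (A1)–(A3), and the limit has a strict chain. Fix $j$ and $\beta$. For each plant in the sequence, take a configuration centered at $j$ with entropy at most $\beta$.*

- *(i) Along a subsequence, $(X_j,Y_j)$ converges to a pair with $\rho(X_jY_j)<1$.*
- *(ii) Suppose also that every pair $(X_i,Y_i)$ is the $i$th pair of some configuration centered at $i$, for the same plant, with entropy at most $\beta$. Then a subsequence converges to a configuration centered at $j$ for the limit plant.*

*Proof.* The sequence index is suppressed, and limits carry the superscript $\infty$.

Use the coordinates $(v,p)=(x+p,p)$, which preserve $\Omega$. The subspaces $\mathcal X_i$ and $\mathcal Y_i$ become $p=P_iv$ and $p=S_iv$, where

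$$
P_i:=X_i(I+X_i)^{-1},\qquad S_i:=(I+Y_i)^{-1}.
$$

The condition $\rho(X_iY_i)<1$ is equivalent to $P_i<S_i$. Hence $0\le P_i<S_i\le I$, and $P_i\le P_{i+1}$ for $i<j$. Pass to a subsequence along which all $P_i$ and $S_i$ converge. By (P1), $\varphi_i=\Phi_i^\top(p-S_iv)$ for some matrices $\Phi_i$, which may be unbounded.

**Step 1: what the entropy controls.** Write a form in these coordinates as $h=2p^\top A_hv+v^\top Q_hv+p^\top R_hp$. Put $A_h(P):=A_h+R_hP$, and let $\mathcal R_h(P)$ be the matrix of $v\mapsto h(v,Pv)$. Then

$$
H(v,Pv)=\bigl(A_h(P)v,\ PA_h(P)v-\mathcal R_h(P)v\bigr). \tag{20}
$$

Let $h=h_{i-1}-|E^i\nu|^2$. In the original coordinates, take $a=(x,X_ix)$ and $a'=(Y_ip',p')$. Then $h(a',a)=p'^\top\Lambda_{ii}x$ and $\Omega(a',a)=p'^\top M_{ii}x$. So $Z_i\Lambda_{ii}$ represents $H$ on $\mathcal X_i$, followed by projection onto $\mathcal X_i$ along $\mathcal Y_i$. By (20), it is similar to

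$$
A_h(P_i)+(S_i-P_i)^{-1}\mathcal R_h(P_i).
$$

For $i\le j$, property (P3) gives $h=-|\varphi_i|^2$ on $\mathcal X_i$. Hence

$$
-\operatorname{tr}(Z_i\Lambda_{ii})=\operatorname{tr}\bigl(\Phi_i^\top(S_i-P_i)\Phi_i\bigr)+O(1).
$$

For $i<j$, property (P2) shows that $A_{i+1}^X$ is similar to

$$
\Xi_i:=A_{h_i}(P_{i+1})-\Phi_i\Phi_i^\top(S_i-P_{i+1}).
$$

Therefore

$$
\operatorname{tr}A_{i+1}^X-\operatorname{tr}(Z_i\Lambda_{ii})=\operatorname{tr}\bigl(\Phi_i^\top(P_{i+1}-P_i)\Phi_i\bigr)+O(1).
$$

These differences are bounded below. By duality, so are the differences $\operatorname{tr}A_{i-1}^Y-\operatorname{tr}(Z_i\Lambda_{ii})$ for $i>j$. The trace $\operatorname{tr}A_1^X=\operatorname{tr}A_{h_0}(P_1)$ is bounded, and dually so is $\operatorname{tr}A_N^Y$. Formula (11) and the entropy bound now show that

$$
(P_{i+1}-P_i)^{1/2}\Phi_i\quad(i<j)\qquad\text{and}\qquad(S_j-P_j)^{1/2}\Phi_j\qquad\text{are bounded.} \tag{21}
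$$

**Step 2: for $i\le j$, the subspace $\mathcal X_i^\infty$ contains no eigenvector of $H_{i-1}^\infty$ with $\operatorname{Re}\lambda>0$.** For $i=1$, this follows from continuity of eigenvalues. Assume it for some $i<j$. Suppose that $a=(v,P_{i+1}^\infty v)\ne0$ satisfies $H_i^\infty a=\lambda a$ with $\operatorname{Re}\lambda>0$. Put $\Delta:=P_{i+1}-P_i$.

By (H1), $h_i^\infty(a)=0$, so (P3) gives $\varphi_i(v,P_{i+1}v)\to0$. Moreover,

$$
(\Xi_i-\lambda)v=(A_{h_i}(P_{i+1})-\lambda)v+\Phi_i\,\varphi_i(v,P_{i+1}v).
$$

By (21), it follows that $\Delta^{1/2}(\Xi_i-\lambda)v\to0$.

The form $\hat h_i$ vanishes on $\mathcal X_{i+1}$ and is nonnegative on $\mathcal X_i$. Subtracting and using (21) gives

$$
\operatorname{He}(\Delta\Xi_i)\le\Delta(R_{h_i}+\Phi_i\Phi_i^\top)\Delta\le2\kappa\Delta
$$

for a constant $\kappa\ge0$. In particular, $\ker\Delta$ is $\Xi_i$-invariant. On the quotient with norm $|\Delta^{1/2}\cdot|$, the induced operator $\Xi$ is Hurwitz and satisfies $\Xi+\Xi^*\le2\kappa$.

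Its resolvent at $\lambda$ is uniformly bounded. To see this, put $\sigma=\kappa+1$, so that $\|(\sigma-\Xi)^{-1}\|\le1$. The operator $(\lambda-\Xi)(\sigma-\Xi)^{-1}$ has norm at most $1+|\lambda-\sigma|$. Its eigenvalues have modulus at least $\operatorname{Re}\lambda/(\operatorname{Re}\lambda+|\lambda-\sigma|)$. The dimension is at most $n$, so Cramer's rule bounds its inverse, and hence bounds $(\lambda-\Xi)^{-1}$.

Consequently $\Delta^{1/2}v\to0$, and $a\in\mathcal X_i^\infty$. By (21),

$$
\varphi_i(v,P_iv)=\varphi_i(v,P_{i+1}v)-\Phi_i^\top\Delta v\to0.
$$

Property (P3) now gives $h_{i-1}^\infty(a)=0$ and $E^i\nu^\infty(a)=0$. Since $h_i^\infty(a)=0$, also $E^i\mu^\infty(a)=0$. Thus $H_{i-1}^\infty a=H_i^\infty a=\lambda a$, contrary to the induction hypothesis.

By duality, $\mathcal Y_j^\infty$ contains no eigenvector of $H_j^\infty$ with $\operatorname{Re}\lambda<0$.

**Step 3: the limit subspaces do not meet.** Let $a=(v,P_j^\infty v)\in\mathcal X_j^\infty\cap\mathcal Y_j^\infty$. Then $(S_j-P_j)^{1/2}v\to0$, so (21) gives $\varphi_j(v,P_jv)\to0$. As above, $h_{j-1}^\infty(a)=0$ and $E^j\nu^\infty(a)=0$. Therefore $h_j^\infty(a)=|E^j\mu^\infty(a)|^2$, which must vanish by (P4). Hence $H_{j-1}^\infty a=H_j^\infty a$.

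Now $h_{j-1}^\infty\le0$ on $\mathcal X_j^\infty$ and $h_j^\infty\le0$ on $\mathcal Y_j^\infty$. By (H1), the common image lies in both subspaces. A nonzero intersection would thus contain a common eigenvector of $H_{j-1}^\infty$ and $H_j^\infty$, with the same eigenvalue $\lambda$. Step 2 excludes $\operatorname{Re}\lambda\ne0$, and Lemma 9 excludes $\operatorname{Re}\lambda=0$.

So $0\le P_j^\infty<S_j^\infty\le I$. Since $X_j=P_j(I-P_j)^{-1}$ and $Y_j=S_j^{-1}-I$, part (i) follows.

For (ii), apply (i) to each pair to obtain a limit configuration. The equations and orderings pass to the limit, as does the inequality $h_i\le0$ on $\mathcal Y_i$ for every $i$. For $i\le j$, the limit of $A_i^X$ has its spectrum in the closed left half-plane. By (P2) and Lemma 9, it has no imaginary eigenvalue, so it is Hurwitz. The matrices $A_i^Y$ are treated dually. ∎

### Proof of convergence

*Proof of Theorem 4.* By Lemmas 6 and 8, a strict chain exists. Lemma 10 makes the step from $j$ to $j+1$ well defined, with

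$$
\rho(X_{j+1}Y_{j+1})\le\rho(X_{j+1}Y_j)<1.
$$

The conditions (X$_i$) for $i\le j$ and (Y$_i$) for $i>j$ do not involve $X_{j+1}$. So the result is centered at $j+1$. Steps in the other direction are dual. All the controllers are admissible by Lemma 6.

Let $\mathcal Q_t$ and $\mathcal I_t$ be the parameter and entropy after $t$ steps. Suppose step $t+1$ arrives at center $j$. It changes only the $j$th pair. By (5), it leaves unchanged the principal blocks of $\mathcal K$ for the players below $j$ and for the players above $j$. Hence $\mathcal Q_{t+1}-\mathcal Q_t$ lies in the range of $\Pi_j$. Since $\Pi_j\nabla(\mathcal Q_{t+1})=0$, inequality (10) gives

$$
\mathcal I_t-\mathcal I_{t+1}\ge c\|\mathcal Q_{t+1}-\mathcal Q_t\|_2^2. \tag{22}
$$

Put $m=2N-2$. Any $m$ consecutive steps visit every position, and each pair keeps the value it had at the last visit. So Lemma 11(ii) applies to the iterates with $t\ge m$. The iterates with center $j$ therefore have a compact closure $\mathcal C_j$ that consists of configurations centered at $j$.

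By Lemma 6 and continuity, $\|\mathcal T\|_\infty\le\theta<1$ on all the sets $\mathcal C_j$. The map $T\mapsto T(I-T^*T)^{-1}$ is Lipschitz on the matrices of norm at most $\theta$. Hence $\nabla$ is Lipschitz in the $\mathcal H_2$ norm on the iterates.

The next estimate is the usual one for subspace correction [10]. For each $j$, the block $\Pi_j\nabla(\mathcal Q_s)$ vanishes for some $s\in[t,t+m]$. So

$$
\|\nabla(\mathcal Q_t)\|_2^2\le C\sum_{s=t}^{t+m-1}\|\mathcal Q_{s+1}-\mathcal Q_s\|_2^2\le\frac Cc(\mathcal I_t-\mathcal I_{t+m}).
$$

Let $\mathcal I_*$ be the infimum of the entropy over admissible controllers. By (10), $\mathcal I_t-\mathcal I_*\le\|\nabla(\mathcal Q_t)\|_2^2/c$. Enlarging $C$ if necessary so that $C>c^2$, we obtain

$$
\mathcal I_{t+m}-\mathcal I_*\le(1-c^2/C)(\mathcal I_t-\mathcal I_*).
$$

By (22), the increments of $\mathcal Q_t$ decay geometrically. Lemma 7, applied on $\mathcal C_j$ to consecutive visits, shows that the increments of $(X_j,Y_j)$ do too. The configurations thus converge geometrically. Their limit lies in every $\mathcal C_j$, so it satisfies (c). ∎

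*Completion of the proof of Theorem 2.* Assume (a). Proposition 3 gives a centered configuration. For $N=1$, it already satisfies (c). For $N\ge2$, Theorem 4 gives (c). Applying Lemma 10 to the resulting configuration at each $j<N$ gives $\rho(X_{j+1}Y_j)<1$. ∎

*Proof of Corollary 5.* We have $\|\mathcal T_{\gamma_k}\|_\infty<\gamma_{k+1}<\gamma_k$, which proves admissibility. Suppose $\gamma_k\downarrow\bar\gamma>\gamma_{\rm opt}$. For a fixed closed-loop map, $\mathcal I_\gamma$ is nonincreasing in $\gamma$. So the optimal entropies at the levels $\gamma_k$ are bounded by the optimal entropy at $\bar\gamma$.

Apply Lemma 11(ii) to the scaled plants. A subsequence of the optimal configurations converges to a centered configuration at level $\bar\gamma$. By Lemma 6 and continuity, $\|\mathcal T_{\gamma_k}\|_\infty$ tends along this subsequence to a number below $\bar\gamma$. But $\|\mathcal T_{\gamma_k}\|_\infty=2\gamma_{k+1}-\gamma_k\to\bar\gamma$, a contradiction. ∎
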